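\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Short Proofs of the Convergence Theorems for\\ Federated Learning without Data Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beikmohammadi, Khirirat and Magn\'usson analyze federated learning without data similarity assumptions through three theorems on one scalar recursion, for fixed, diminishing and step-decay step sizes. We give short proofs that need no weighted averages. For fixed step sizes, it suffices to apply the recursion once, at the first iteration that makes little progress. This also replaces the exponential factor in the known bound by a linear one. For diminishing step sizes, a single potential gives the original bound. For step-decay step sizes, the fixed step size argument improves the rate from $\mathcal{O}(\log K/\sqrt{K})$ to $\mathcal{O}(\sqrt{\log K/K})$. The explicit step-decay bound of the original paper needs a correction: we prove it when the decay factor is at most $e\log_2K$, and give a counterexample in every other case.
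\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning trains one model on data that remain spread over many workers \cite{mcmahan}. Because these data differ from worker to worker, many convergence proofs assume that local gradients stay close to the global gradient, and choose the step size according to how close they are. Beikmohammadi, Khirirat and Magn\'usson \cite{bkm} avoid this assumption. They reduce the analysis of several federated algorithms to the recursion
\begin{equation}\label{eq:main}
V_{k+1}\le(1+b_1\gamma_k^2)V_k-b_2\gamma_kW_k+b_3\gamma_k^2,\qquad k\ge0,
\end{equation}
in which $V_k$ measures suboptimality and $W_k$ is an expected squared gradient norm. Their main results \cite[Theorems 1--3]{bkm} bound the smallest $W_k$ under three step size schedules.

The difficulty in \eqref{eq:main} is the factor $1+b_1\gamma_k^2$, which lets $V_k$ grow and prevents direct telescoping. The usual proofs cancel it with weights or carry it along in products. However, a bound on the smallest $W_k$ requires only one good iteration. When the step size is constant, such an iteration occurs before $V_k$ has grown at all.

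\subsection{Contributions}

\noindent We prove the fixed step size theorem by looking at the \emph{first} $k$ with $V_k-V_{k+1}\le V_0/K$. There is such a $k<K$ because $V_K\ge0$. It satisfies $V_k\le V_0$ because all earlier steps went down. Substituting these two facts into \eqref{eq:main} gives \cite[Theorem 1]{bkm} with a smaller constant.

The same argument, applied to one stage of the schedule, handles step-decay step sizes. It also leads to the exact range of schedules for which \cite[Theorem 3]{bkm} is true as stated. For diminishing step sizes, we obtain \cite[Theorem 2]{bkm} from a compact form of the discrete Gronwall argument. These proofs use no outside results. We finish with a complete convergence proof for FedAvg.

\subsection{Notations}

\noindent Throughout, $V_k$ and $W_k$ are non-negative sequences satisfying \eqref{eq:main}, with $b_1,b_3\ge0$, $b_2>0$ and $\gamma_k>0$. For an integer $K\ge1$ we write
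\[
w_K=\min_{0\le k\le K-1}W_k .
\]
The Euclidean norm is $\|\cdot\|$, and $f^{\inf}$ is the infimum of a function $f$.

\section{Prior Works}

\noindent We discuss earlier ways of solving \eqref{eq:main}, and then earlier work on step decay.

\subsection{Weighted Sums and Unrolling}

\noindent Robbins and Siegmund \cite{rs} study the asymptotics of such recursions after dividing by the product of the growth factors. Khaled and Richt\'arik \cite[Lemma 2 and Theorem 2]{kr}, building on Stich \cite{stich}, use the weights $(1+b_1\gamma^2)^{-(k+1)}$ to obtain a finite-time bound for stochastic gradient descent (SGD) with a fixed step size. The proofs of \cite[Theorems 1 and 2]{bkm} follow this method.

The shortest earlier route we know is to unroll the recursion. In our notation, Dutta et al.\ \cite[Theorem 1]{dutta} obtain in this way
\[
b_2\sum_{k<K}\gamma_kW_k\le(V_0+b_3/b_1)\prod_{k<K}(1+b_1\gamma_k^2).
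\]
Kawamoto and Iiduka \cite{ki} sum the recursion without weights, which leaves the terms $b_1\gamma_k^2V_k$ to be controlled. Table~\ref{tab} compares weighting and unrolling with our argument.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}\hline
Method & Objects to construct and estimate & Uses of \eqref{eq:main} & Factor on $V_0$\\ \hline
Weighting \cite{kr,bkm} & weights, rescaled sequence, sum of weights & $K$ & $\exp(b_1c^2)$\\
Unrolling \cite{dutta} & products of growth factors and their sum & $K$ & $\exp(b_1c^2)$\\
This paper & one index & $1$ & $1+b_1c^2$\\ \hline
\end{tabular}
\caption{Proofs for the fixed step size $c/\sqrt K$.}
\label{tab}
\end{table}

Our ingredients have familiar relatives. That one of $K$ decrements must be small is the classical argument for gradient descent \cite{nesterov}. Stopping times are used to keep function values bounded in, for example, \cite{li}. We have not seen the first small decrement used to remove the growth factor from \eqref{eq:main}. For diminishing step sizes we claim no new technique. Absorbing summable errors into a potential is standard for Robbins--Siegmund and discrete Gronwall inequalities (see \cite{emmrich} for an overview of the latter), and the saving over unrolling is one of bookkeeping.

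\subsection{Step-decay Schedules}

\noindent Wang, Magn\'usson and Johansson \cite[Theorem 3.2]{wmj} prove an $\mathcal{O}(\log K/\sqrt K)$ rate for a randomly sampled iterate of step-decay SGD, with bounded variance and a bounded non-convex objective. This corresponds to $b_1=0$. Their bound for convex problems \cite[Theorem 4.1]{wmj} concerns the last stage alone, and we too work within a single stage. The argument in \cite{bkm} instead averages over all stages.

\section{Main Convergence Theorems}

\noindent The three theorems are numbered as in \cite{bkm}. Their proofs are in Appendices~\ref{app:lemma}--\ref{app:decay}.

\begin{theorem}[Fixed step sizes]\label{thm:fixed}
Let $\gamma_k=c/\sqrt K$ with $c>0$. Then
\[
w_K\le\frac1{\sqrt K}\left(\frac{(1+b_1c^2)V_0}{b_2c}+\frac{b_3c}{b_2}\right).
\]
\end{theorem}

\begin{theorem}[Diminishing step sizes]\label{thm:dim}
Let $\gamma_k=c/(k+1)^\nu$ with $c>0$ and $\nu\in(1/2,1)$, and put $S=2\nu c^2/(2\nu-1)$. Then
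\[
w_K\le\frac{(V_0+b_3S)\exp(b_1S)}{b_2\,c\,K^{1-\nu}} .
\]
\end{theorem}

\begin{theorem}[Step-decay step sizes]\label{thm:decay}
Let $\alpha>1$, and let $M,T$ be positive integers with $K=MT$ and $T=2K/\log_\alpha K$. Suppose that $\gamma_k=\gamma_0/\alpha^{\lfloor k/T\rfloor}$ and $V_k\le R$ for all $k$.
\begin{enumerate}
\item[(a)] In all cases,
\[
w_K\le\frac1{b_2}\left(\frac R{\gamma_0}+\alpha\gamma_0(b_1R+b_3)\right)\sqrt{\frac{\log_\alpha K}{2K}} .
\]
\item[(b)] For $b_1>0$, put $B=\exp\big(2b_1\gamma_0^2/\min(\log_\alpha2,1)\big)$ and $C=(R+b_3/b_1)/b_2$. If $\alpha\le e\log_2K$, then
\begin{equation}\label{eq:printed}
w_K\le\frac{R}{b_2\gamma_0\sqrt K}+\frac{CB}{\gamma_0}\,\frac{\log_\alpha K}{2\sqrt K}.
\end{equation}
\item[(c)] For every such pair $(\alpha,K)$ with $\alpha>e\log_2K$, there are constants and sequences that satisfy the hypotheses above and violate \eqref{eq:printed}.
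\end{enumerate}
\end{theorem}

The bound of \cite[Theorem 1]{bkm} has $\exp(b_1c^2)$ in place of $1+b_1c^2$, so it follows from Theorem~\ref{thm:fixed}. Theorem~\ref{thm:dim} is identical to \cite[Theorem 2]{bkm}. The iteration complexities $\mathcal{O}(\epsilon^{-2})$ and $\mathcal{O}(\epsilon^{-1/(1-\nu)})$ for reaching $w_K\le\epsilon$ follow at once.

Inequality \eqref{eq:printed} is the conclusion of \cite[Theorem 3]{bkm}, which asserts it for every $\alpha>1$. By part (c), that statement is too strong. For a concrete counterexample, take
\[
\alpha=64,\quad K=T=4096,\quad \gamma_0=b_2=b_3=R=1,\quad b_1=\tfrac1{12},\quad V_k=1,\quad W_k=\tfrac{13}{12}\gamma_k .
\]
Then \eqref{eq:main} holds with equality and $w_K=13/12$, while the right side of \eqref{eq:printed} is $(1+13e)/64<0.57$. The proof in \cite{bkm} bounds $\max_m\exp(b_1\gamma_0^2T/\alpha^{2m})$ by the value at $m=M$, although the maximum is at $m=0$.

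The correction costs little. Since $K\ge\max(2,\alpha^2)$, the condition in part (b) is automatic for $\alpha\le25$. Moreover, for every $\alpha$, part (a) gives a faster rate in $K$ than \eqref{eq:printed}.

\section{Applications in Federated Learning}

\noindent The theorems apply to any algorithm that satisfies \eqref{eq:main}. We verify this for FedAvg. The one-round inequalities stated in \cite{bkm} for FedProx and for error feedback are separate from the main theorems, and we do not revisit them.

Suppose that $n$ workers minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb{R}^d$ under the following conditions.

\begin{assumption}\label{as:smooth}
Every $f_i$ is bounded below and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:var}
Conditionally on the past, a stochastic gradient $g$ drawn by worker $i$ at a point $y$ satisfies $\E g=\nabla f_i(y)$ and $\E\|g-\nabla f_i(y)\|^2\le\sigma^2$.
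\end{assumption}

FedAvg starts from a given $x^0$ and takes $H$ local steps per round. In round $k$ it computes
\[
y_{i,0}=x^k,\qquad y_{i,t+1}=y_{i,t}-\frac{\gamma_k}{H}g_{i,t}\quad(0\le t<H),\qquad x^{k+1}=\frac1n\sum_{i=1}^ny_{i,H},
\]
where $g_{i,t}$ is a stochastic gradient of $f_i$ at $y_{i,t}$.

\begin{proposition}[FedAvg]\label{prop}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold, let $\gamma_k\le1/(\sqrt6L)$, and put $\Delta^{\inf}=f^{\inf}-\frac1n\sum_if_i^{\inf}\ge0$. Then $V_k=\E f(x^k)-f^{\inf}$ and $W_k=\E\|\nabla f(x^k)\|^2$ satisfy \eqref{eq:main} with
\[
b_1=\sqrt6L^2,\qquad b_2=\tfrac12,\qquad b_3=\sqrt6L^2\Delta^{\inf}+L(1+3/\sqrt6)\sigma^2 .
\]
\end{proposition}

This is \cite[Proposition 1]{bkm} with the factors of $H$ removed from $b_1$ and $b_3$. Together with Theorem~\ref{thm:fixed}, it shows that every step size $\gamma_k=c/\sqrt K\le1/(\sqrt6L)$ gives
\[
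\min_{0\le k<K}\E\|\nabla f(x^k)\|^2\le\frac2{\sqrt K}\left(\frac{V_0}c+\sqrt6\,cL^2(V_0+\Delta^{\inf})+cL(1+3/\sqrt6)\sigma^2\right).
\]
The condition on the step size involves no measure of data similarity. Theorems~\ref{thm:dim} and~\ref{thm:decay} apply in the same way, the latter under its hypothesis $V_k\le R$.

\section{Conclusions}

\noindent On a run of equal step sizes, the growth factor in \eqref{eq:main} never has to be compounded, because the first iteration with little progress already has a small $W_k$. This proves and sharpens the fixed step size theorem of \cite{bkm}, and it yields a corrected step-decay theorem with a better rate. One potential covers diminishing step sizes.

\appendices

\section{A Useful Inequality}\label{app:lemma}

\begin{lemma}\label{lem}
Let $s\ge0$ and $N\ge1$, and suppose that $\gamma_k=\gamma$ for $s\le k<s+N$. Then some $k$ in this range satisfies
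\[
b_2W_k\le\frac{V_s}{\gamma N}+\gamma(b_1V_s+b_3).
\]
\end{lemma}

\begin{proof}
The $N$ decrements $V_k-V_{k+1}$ in this range add up to at most $V_s$, so one of them is at most $V_s/N$. Take the first such $k$. The earlier decrements are positive, so $V_k\le V_s$. By \eqref{eq:main},
\[
b_2\gamma W_k\le(V_k-V_{k+1})+\gamma^2(b_1V_k+b_3)\le V_s/N+\gamma^2(b_1V_s+b_3).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}

\noindent Take $s=0$, $N=K$ and $\gamma=c/\sqrt K$ in Lemma~\ref{lem}. \qed

\section{Proof of Theorem~\ref{thm:dim}}

\noindent We have $\sum_{j\ge0}\gamma_j^2\le c^2\big(1+\int_1^\infty t^{-2\nu}dt\big)=S$. Put
\[
A_k=V_k+k\,b_2\gamma_{K-1}w_K+b_3\sum_{j\ge k}\gamma_j^2 .
\]
For $k<K$ we have $\gamma_kW_k\ge\gamma_{K-1}w_K$, so \eqref{eq:main} gives $A_{k+1}\le A_k+b_1\gamma_k^2V_k\le\exp(b_1\gamma_k^2)A_k$. Since $K\gamma_{K-1}=cK^{1-\nu}$, we conclude that
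\[
b_2\,c\,K^{1-\nu}w_K\le A_K\le\exp(b_1S)A_0\le\exp(b_1S)(V_0+b_3S),
\]
which is the claim. \qed

\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

\noindent The hypotheses give $\alpha^M=\sqrt K$, and in particular $K\ge2$. For each stage $m\in\{0,\dots,M-1\}$, Lemma~\ref{lem} with $s=mT$ and $N=T$ gives
\begin{equation}\label{eq:stage}
b_2w_K\le\frac{\alpha^mR}{\gamma_0T}+\frac{\gamma_0(b_1R+b_3)}{\alpha^m}.
\end{equation}

\emph{(a)} Since $1\le\sqrt T\le\alpha^M$, some stage has $\alpha^m\le\sqrt T\le\alpha^{m+1}$. Use this $m$ in \eqref{eq:stage}, and substitute $1/T=\log_\alpha K/(2K)$.

\emph{(b)} Use $m=M-1$ in \eqref{eq:stage}. It remains to compare constants. Put $u=b_1\gamma_0^2$, $D=R+b_3/b_1$ and $\ell=\max(1,\log_2\alpha)$, so that $B=e^{2\ell u}$ and $2M\ell\ge\log_2K$. After multiplying both bounds on $w_K$ by $b_2\gamma_0\sqrt K$, we need
\[
MR/\alpha+\alpha uD\le R+MBD .
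\]
If $\alpha\le M$, the left side is at most $M(1+u)D\le MBD$. If $\alpha>M$, then $MR/\alpha\le R$, and $e^x\ge ex$ gives $MB\ge2eM\ell u\ge eu\log_2K\ge\alpha u$.

\emph{(c)} Now $\alpha>e\log_2K>2$, so $2M\ell=\log_2K$. Take $\gamma_0=b_2=R=1$ and $b_1=u=1/(2\ell)$. Then $B=e$ and $\alpha u=\alpha M/\log_2K>MB$. The sequences $V_k=1$ and $W_k=(b_1+b_3)\gamma_k$ satisfy \eqref{eq:main} with equality, and $\sqrt K\,w_K=\alpha uD$. Thus \eqref{eq:printed} would require $(\alpha u-MB)D\le1$, which fails for large $b_3$. \qed

\section{Proof of Proposition~\ref{prop}}

\noindent We follow the outline of \cite{bkm}, with a shorter estimate of the local drift. The use of $\Delta^{\inf}$ goes back to \cite{kr}. Recall that a function $h$ with an $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:descent}
h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\end{equation}
Taking $h=f_i$ and $y=x-\nabla f_i(x)/L$ gives $\|\nabla f_i(x)\|^2\le2L(f_i(x)-f_i^{\inf})$.

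Condition on the past up to $x^k=x$, and write $\gamma=\gamma_k$. Let $d_i=\max_{t<H}(\E\|y_{i,t}-x\|^2)^{1/2}$, which is finite by induction on $t$. Minkowski's inequality gives $(\E\|g_{i,t}\|^2)^{1/2}\le\|\nabla f_i(x)\|+Ld_i+\sigma$, and hence
\[
d_i\le\gamma\big(\|\nabla f_i(x)\|+Ld_i+\sigma\big).
\]
As $(1-L\gamma)^2\ge(1-1/\sqrt6)^2>1/3$, it follows that $d_i^2\le6\gamma^2(\|\nabla f_i(x)\|^2+\sigma^2)$.

Let $v$ and $\bar v$ be the averages of $g_{i,t}$ and of $\nabla f_i(y_{i,t})$, respectively, over all $i$ and all $t<H$. Then $x^{k+1}=x-\gamma v$ and $\E v=\E\bar v$. By Jensen's inequality, $\E\|v-\bar v\|^2\le\sigma^2$ and
\begin{equation}\label{eq:drift}
\E\|\bar v-\nabla f(x)\|^2\le\frac{L^2}n\sum_{i=1}^nd_i^2\le6L^2\gamma^2\Big(2L\big(f(x)-f^{\inf}+\Delta^{\inf}\big)+\sigma^2\Big).
\end{equation}
Applying \eqref{eq:descent} to $f$, with $\|v\|^2\le2\|\bar v\|^2+2\|v-\bar v\|^2$, yields
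\begin{align*}
\E f(x^{k+1})&\le f(x)-\gamma\,\E\langle\nabla f(x),\bar v\rangle+L\gamma^2\big(\E\|\bar v\|^2+\sigma^2\big)\\
&\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac\gamma2\,\E\|\bar v-\nabla f(x)\|^2+L\gamma^2\sigma^2 .
\end{align*}
The second line uses $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ and $L\gamma\le1/2$. Insert \eqref{eq:drift}, use $3L^2\gamma^3\le(3/\sqrt6)L\gamma^2$, subtract $f^{\inf}$, and take total expectations. The result is \eqref{eq:main} with the stated constants. \qed

\end{document}
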